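# Depth Cannot Replace Rank in Continuous Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Lee showed that depth can replace rank in *Low-Rank Adaptation* (LoRA). A frozen ReLU network of width $D$ can be adapted to a target that is $M$ times shallower with rank about $D/M$, and a Transformer to a target of its own size with rank $D/2$. We ask whether these adapters can be chosen continuously in the target, as they are by a hypernetwork or by a fixed number of gradient steps on a smooth loss. They cannot. For targets of width $d$, continuous adaptation needs rank at least $2d-D$, whatever the depth, the frozen weights and the continuous activation. Below this rank, some target is approximated no better than by a constant. For one-layer targets and a generic frozen ReLU network of depth $L$, the threshold is exactly $\max\{\lceil d/L\rceil,\,2d-D\}$, which is full rank at equal widths. The bound drops by at most one for each restart. At equal widths, rank $D-2$ is needed even if only the merged updates are continuous. Transformers with $H$ heads need rank $D-H+1$. For linear models we find the exact minimax error.

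## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen network by replacing each weight matrix $W_l$ with $W_l+A_lB_l^\top$, where $A_l$ and $B_l$ have $R$ columns. Zeng & Lee (2024) explained why a small $R$ can be enough: ranks add up across layers. Take two fully connected ReLU networks (FNNs) of width $D$, a frozen one of depth $L$ and a target of depth $\bar L$. Generically, adapters of rank $\lceil D/M\rceil$, where $M=\lfloor L/\bar L\rfloor$, reproduce the target exactly. For Transformer networks (TFNs) of equal size, rank $\lceil D/2\rceil$ is enough.

These theorems treat one target at a time. Their adapters come from truncated singular value decompositions and inverses of target-dependent matrices, so they can jump or blow up as the target moves. Zeng and Lee observed that gradient training can fall short of their construction, and proposed deriving better algorithms from it.

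Many algorithms, however, are *continuous rules*: they output adapters and biases that are continuous functions of the target. One example is a hypernetwork that emits adapters (Charakorn et al., 2025), provided its input varies continuously with the target. Another is any fixed number of steps of gradient descent, SGD or Adam, with a fixed seed and with $C^1$ activations and loss. How much rank does a continuous rule need? Does depth still help? Do restarts or extra width help?

**Our Contributions.** We show that the theorems of Zeng and Lee cannot be strengthened to continuous rules, and we determine what holds instead.

**Theorem 1 (Informal).** *Suppose that the best of $k$ continuous rules adapts a frozen FNN of width $D$ to every target of width $d$ with nontrivial accuracy. Then, at every depth,*
$$\underbrace{R}_{\text{rank}}+\underbrace{(D-d)}_{\text{spare width}}+\underbrace{(k-1)}_{\text{restarts}}\ \ge\ d .$$
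*For $k=1$, this condition is also sufficient once the frozen ReLU network is generic and deep enough.*

The formal statements are Theorems 4 and 6. Theorem 3 gives the exact error for linear models, and Corollary 5 treats random targets. Theorem 7 shows that the obstruction is not caused by the factorization $A_lB_l^\top$.

**Theorem 2 (Informal).** *A continuous rule that exactly adapts a TFN with $H$ heads to every target of the same size needs rank at least $D-H+1$.*

The formal statement is Theorem 8.

### 1.1 Related Works

**Expressive Power of Adaptation Methods.** Our models are those of Zeng & Lee (2024). Like them, we use the device of Giannou et al. (2023), which makes ReLUs linear through large biases. Chen et al. (2026) determine how many scalar-plus-rank-$R$ layers a given matrix requires. Conangla Planes (2026) bounds the error of rank-$R$ adaptation of an attention layer to a given target. These results concern fixed targets. The rank lower bounds we know for this multi-layer problem come from counting parameters or from subadditivity of rank, and so decay like $1/L$. Ours do not depend on $L$.

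**Continuous Parameter Selection.** DeVore et al. (1989) used the Borsuk–Ulam theorem to bound the total number of continuously selected parameters. Yarotsky (2018) separated continuous from discontinuous weight selection in ReLU networks. A bound on the total number of parameters cannot give our results, because that number grows with $L$. Our treatment of restarts uses the cup-product argument that Smale (1987) applied to branching in algorithms.

**Factorization of Matrix Families.** Vaserstein (1988) proved that null-homotopic maps from a finite-dimensional normal space to $SL_n(\mathbb C)$ factor continuously into unitriangular matrices; see the survey of Huang & Kutzschebauch (2025). Null-homotopy is necessary there, and this is the prototype of our obstruction. Our factors need not be null-homotopic, and they are interleaved with nonlinear maps. Miller (1985) studied the filtration of the classical groups by $\operatorname{rank}(g-I)$. The proof of Theorem 7 uses an eigenvalue covering as in Singhof (1975), and a $K$-theoretic congruence of a kind familiar from the study of self-maps (McGibbon, 1982).

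### 1.2 Notations

We write $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ for singular values and $\|\cdot\|$ for the Euclidean and spectral norms. In a product $\prod_l W_l$, later layers stand on the left. Throughout, $R\ge1$, $A_l,B_l\in\mathbb R^{D\times R}$ and $\widehat W_l=W_l+A_lB_l^\top$. For $d\le D$, the matrix $J\in\mathbb R^{D\times d}$ pads a vector with trailing zeros. The all-ones vector is $\mathbf 1$. For a unit vector $u$, the reflection $\operatorname{Ref}(u)=I-2uu^\top$ depends only on the point $\pm u$ of projective space.

## 2 Warm up: Continuous LoRA on Linear Models

Let the frozen model be $P=\prod_{l=1}^L W_l$, with each $W_l\in\mathbb R^{D\times D}$ non-singular, and let the target be $\overline W\in\mathbb R^{D\times D}$. Our benchmark is the exact case of Lemma 1 of Zeng & Lee (2024), with their condition on the target removed. It is essentially classical (Dieudonné, 1955; see also Chen et al., 2026).

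**Lemma 1.** *If $\operatorname{rank}(\overline W-P)\le RL$, then some rank-$R$ adapters satisfy $\prod_l\widehat W_l=\overline W$.*

Now require the map $\overline W\mapsto(A_l,B_l)_{l=1}^L$ to be continuous. For $\rho>0$, define
$$\mathcal E(\rho)=\inf_{\text{continuous rules}}\ \sup_{\|\overline W-P\|\le\rho}\Big\|\prod_{l=1}^L\widehat W_l-\overline W\Big\| .$$

**Theorem 3.** *The minimax error is*
$$\mathcal E(\rho)=\begin{cases}\rho, & R<D/L,\\ \max\{\rho-\sigma_{D-R}(P),\,0\}, & D/L\le R<D,\\ 0,& R\ge D.\end{cases}$$

Without continuity, the middle value would be zero. With continuity, depth replaces rank only within distance $\sigma_{D-R}(P)$ of the frozen model.

*Proof Sketch.* The upper bound is block Gaussian elimination without pivoting. The lower bound has three steps.

1. If the error is below $\sigma_D(\overline W)$, no layer sends a unit input $v$ to zero.
2. An adapter step $p\mapsto p+Ac$ can be carried out gradually, avoiding zero, with $R$ extra coordinates:
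$$(p,0)\to(p,c)\to(p+Ac,c)\to(p+Ac,0).$$
The extra coordinates end empty, so *every layer can reuse them*. A continuous rule therefore deforms $v$ into $\overline Wv$ inside $\mathbb R^{D+R}\setminus\{0\}$, for all targets at once and regardless of $L$.
3. For a family of targets homotopic to a family of reflections, Stiefel–Whitney classes forbid such a deformation. ∎

The full proofs are in Appendices A and B.

## 3 Continuous LoRA on FNNs

### 3.1 Problem Setting

The target $\bar f$ is a ReLU FNN of width $d\le D$ and depth $\bar L\le L$. The adapted model is
$$z_0=Jx,\qquad z_l=\phi_l\big(\widehat W_lz_{l-1}+\widehat b_l\big),\qquad f(x)=J^\top z_L .$$
Each $\phi_l:\mathbb R\to\mathbb R$ is continuous and acts coordinatewise. The main setting of Zeng and Lee is $d=D$ and $\phi_l=\mathrm{ReLU}$; the padding follows their Appendix H.

Inputs lie in the unit ball, and the error is $\|f-\bar f\|_\infty=\max_{\|x\|\le1}\|f(x)-\bar f(x)\|$. A *continuous rule* is a continuous map from target parameters to $(A_l,B_l,\widehat b_l)_{l=1}^L$. It may depend on the frozen model in any way.

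### 3.2 One-Layer Targets

For an orthogonal matrix $T\in O(d)$, let
$$\bar f_T(x)=\mathrm{ReLU}(Tx+\mathbf 1).$$
On the unit ball this equals $Tx+\mathbf 1$, so the constant function $\mathbf 1$ has error $1$. By Lemma 1 and large biases, a ReLU network with non-singular frozen weights represents each $\bar f_T$ exactly with rank $\lceil d/L\rceil$.

**Theorem 4.** *Let $R+(D-d)+k\le d$. For any depth, frozen weights and continuous activations, and any $k$ continuous rules, there is a product $T$ of $k$ reflections on which all $k$ rules have error $\|f-\bar f_T\|_\infty\ge1$.*

For example, take a ReLU network with $d=D$ and every $W_l=I$. Any one reflection is then reached by a single rank-one adapter. A continuous rule for all reflections needs rank $D$, however many layers it may adapt.

For stable rules, failure also has a probability that does not decay with the depth.

**Corollary 5.** *Let $r=R+D-d<d$. Suppose a continuous rule produces models $f_T$ with $\|f_T-f_{T'}\|_\infty\le\Lambda\|T-T'\|$. Then, for Haar-random $T\in O(d)$,*
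$$\mathbb P\Big(\|f_T-\bar f_T\|_\infty\ge\tfrac12\Big)\ \ge\ \frac1{2(r+1)(8\Lambda+9)^r}.$$

### 3.3 Multi-Layer Targets

Let $\phi_l=\mathrm{ReLU}$. As in Zeng & Lee (2024), split the frozen layers into $\bar L$ consecutive groups of at least $M=\lfloor L/\bar L\rfloor$ layers.

**Assumption 1 (Non-Singularity).** Each $W_l$ is non-singular. For each group, the last $d$ rows of $\big(\prod_{l\in\text{group}}W_l\big)J$ form a non-singular matrix.

The determinants involved are nonzero polynomials in the weights, as permutation matrices show. The assumption therefore holds almost surely when the frozen weights have a joint density.

**Theorem 6.** *Under Assumption 1, if $R\ge\max\{\lceil d/M\rceil,\,2d-D\}$, then one continuous rule represents every target of width $d$ and depth $\bar L$ exactly. This condition is also necessary if $\bar L=1$ or $2d-D\ge d/M$. In particular, for $d=D$ the threshold is $D$ at all depths.*

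### 3.4 Rules That Are Continuous Only After Merging

A continuous family of rank-$R$ matrices need not have continuous factors, so one might suspect that the factors cause the obstruction. A *merged rule* asks only that the biases and the updates $\Delta W_l=\widehat W_l-W_l$ be continuous in the target, with $\operatorname{rank}(\Delta W_l)\le R$.

**Theorem 7.** *Let $d=D$, let the activations be continuous and non-decreasing, and let $R<2\lfloor (D-1)/2\rfloor$. For any depth, frozen weights and merged rule, some $T\in SO(D)$ has error $\|f-\bar f_T\|_\infty\ge1$.*

Merging therefore saves at most two units of rank, and at most one when $D$ is odd.

*Proof Sketch.* Viewed as a function of $T$, each layer has $n=\lfloor(D-1)/2\rfloor$ generalized degrees, which add across layers. One could hope to assign one degree to each layer. However, the $n$ degrees of any single layer are congruent modulo $3$. Hence some layer has all $n$ degrees nonzero, and this forces its update to have rank at least $2n$ for some $T$. ∎

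Appendix C proves the results of this section.

## 4 Continuous LoRA on Transformer Networks

### 4.1 Problem Setting

We use the TFN of Zeng & Lee (2024). It has $L$ blocks, $H$ heads and $D\times D$ weights. For an input $Z_0=X\in\mathbb R^{D\times N}$,
$$\mathrm{Attn}_l(Z)=\sum_{h=1}^HW_{Ol}^hW_{Vl}^hZ\,\mathrm{softmax}\big((W_{Kl}^hZ)^\top W_{Ql}^hZ\big),$$
$$Z_l=W_{2l}\,\mathrm{ReLU}\big(W_{1l}\mathrm{Attn}_l(Z_{l-1})+b_{1l}\mathbf 1^\top\big)+b_{2l}\mathbf 1^\top .$$
The output is $\mathrm{softmax}(W_oZ_L)$, and softmax acts on columns. Every weight may receive a rank-$R$ adapter, and every bias may be changed.

An adaptation is *exact* if $f(X)=\bar f(X)$ for all $X$ of all lengths $N$. The rank-$\lceil D/2\rceil$ adapters in Theorem 7 of Zeng and Lee do not depend on $N$, so they are exact in this sense.

### 4.2 Main Result on Transformer Networks

**Theorem 8.** *Let the frozen weights be non-singular. If a continuous rule is exact for every target with the same $L$, $H$ and $D$, then $R\ge D-H+1$.*

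Rank $D$ trivially suffices, so the threshold for one head is exactly $D$. Excluding degenerate targets from the requirement does not help: a continuous rule that is exact for almost every target is exact for all of them.

*Proof Sketch.* We append one probe token to a long context with two distinct tokens. For suitable targets, the output at the probe determines a key–query product of the first block, on a subspace of dimension $D-H+1$, up to multiplication by a polynomial. The deformation argument of Section 2 then applies to that product. Appendix D gives the details. ∎

## 5 Conclusions

Table 1 compares the two notions of expressive power. At equal widths, the saving in rank that depth provides is unavailable to a continuous rule that must handle all targets.

| Setting | Sufficient for each target | Needed by continuous rules |
|---|---|---|
| FNN, $d=D$ | $\lceil D/M\rceil$ | exactly $D$ |
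| One-layer targets, $d\le D$ | $\lceil d/L\rceil$ | exactly $\max\{\lceil d/L\rceil,2d-D\}$ |
| Best of $k$ rules, $d=D$ | $\lceil D/M\rceil$ | at least $D-k+1$ |
| Merged rules, $d=D$ | $\lceil D/M\rceil$ | between $D-2$ and $D$ |
| TFN with $H$ heads | $\lceil D/2\rceil$ | between $D-H+1$ and $D$ |

*Table 1: Rank thresholds. The middle column is due to Zeng & Lee (2024), under their non-singularity assumptions.*

Apart from Corollary 5, our bounds are worst-case over targets, and the hard target depends on the rule. They concern uniform error, and do not cover mean-square error for nonlinear networks. Gradient steps through a ReLU kink are discontinuous, so the consequences for training apply to linear or smooth networks. The exact thresholds in the last three rows remain open in general.

# Appendix

## A Proofs Related to Topology

Parameter spaces $Y$ are manifolds. Cohomology has coefficients in $\mathbb F_2$, except in Section C.3. We use the Whitney sum formula and the projective bundle theorem (Husemoller, 1994).

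We also use the **covering principle**: if open sets $U_1,\dots,U_k$ cover $Y$ and each class $\alpha_i$ vanishes on $U_i$, then $\alpha_1\cdots\alpha_k=0$. Indeed, $\alpha_i$ lifts to $\mathrm H^*(Y,U_i)$, so the product lifts to $\mathrm H^*(Y,Y)=0$.

### A.1 Signals

A *signal* is a continuous map $p:Y\times S^{d-1}\to\mathbb R^n\setminus\{0\}$ that is odd: $p(y,-v)=-p(y,v)$. Smaller Euclidean spaces are included in larger ones by padding with zeros. We write $p\sim_np'$ if $p$ and $p'$ are homotopic through signals with values in $\mathbb R^n$.

**Lemma 2.** *Let $p,p'$ be signals with values in $\mathbb R^D$. Then $p\sim_{D+R}p'$ in each of these cases:*

1. *$p'=Wp$ for a constant non-singular matrix $W$;*
2. *$p'=p+A(y)c(y,v)$, where $A(y)\in\mathbb R^{D\times R}$ and $c(y,v)\in\mathbb R^R$ are continuous and $c$ is odd in $v$.*

*Proof.* In the first case, $\operatorname{diag}(W,\operatorname{sign}\det W,I_{R-1})$ has positive determinant. Join it to the identity in $GL_{D+R}(\mathbb R)$ and apply this path to $(p,0)$.

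In the second case, follow the segments $(p,0)\to(p,c)\to(p',c)\to(p',0)$. The first and last avoid zero because $p,p'\ne0$. A point $(p+sAc,c)$ of the middle segment vanishes only if $c=0$ and $p=0$. ∎

### A.2 Classes of a Matrix Family

For continuous $g:Y\to GL_d(\mathbb R)$, form a vector bundle $\xi_g$ over $Y\times S^1$ from $Y\times[0,1]\times\mathbb R^d$ by gluing $(y,1,v)$ to $(y,0,g(y)v)$. Let $\theta$ generate $\mathrm H^1(S^1)$, so that $\theta^2=0$. The bundle is trivial over $Y\times\{0\}$, so its total Stiefel–Whitney class has the form
$$w(\xi_g)=1+\theta\sum_{j=0}^{d-1}\beta_j(g),\qquad \beta_j(g)\in \mathrm H^j(Y).$$
The classes $\beta_j(g)$ are homotopy invariant and commute with restriction. For $j\ge1$ they vanish when $g$ is constant.

**Lemma 3.**

1. *$\beta_j(gh)=\beta_j(g)+\beta_j(h)$.*
2. *On a projective subspace $\mathbb{RP}^m\subseteq\mathbb{RP}^{d-1}$, we have $\beta_j(\operatorname{Ref})=a^j$, where $a$ generates $\mathrm H^1(\mathbb{RP}^m)$.*
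3. *If $v\sim_ng(y)v$ with $n>d$, then $\beta_j(g)=0$ for $n-d\le j\le d-1$.*

*Proof.* (1) Rotating the two summands into each other deforms $I\oplus h$ into $h\oplus I$. Hence $g\oplus h$ is homotopic to $gh\oplus I$. Apply the Whitney formula and $\theta^2=0$.

(2) Let $\gamma$ be the tautological line bundle and $\mu$ the Möbius bundle on $S^1$. Then $\xi_{\operatorname{Ref}}=(\gamma\otimes\mu)\oplus\gamma^\perp$, so
$$w(\xi_{\operatorname{Ref}})=\frac{1+a+\theta}{1+a}=1+\theta\sum_ja^j .$$

(3) Let $F_s$ be the homotopy, with $F_0=v$ and $F_1=g(y)v$. The formula $(y,s,tv)\mapsto tF_s(y,v)$, for $t\in\mathbb R$ and unit $v$, is well defined by oddness and respects the gluing. It maps each line in a fiber of $\xi_g$ isomorphically onto a line of $\mathbb R^n$. The tautological bundle of the projectivization $\mathbb P(\xi_g)$ is therefore pulled back from $\mathbb{RP}^{n-1}$. Its first Stiefel–Whitney class $x$ thus satisfies $x^n=0$.

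By the projective bundle theorem, $1,x,\dots,x^{d-1}$ is a basis of $\mathrm H^*(\mathbb P(\xi_g))$ over $\mathrm H^*(Y\times S^1)$, and
$$x^d=\theta\sum_{j=0}^{d-1}\beta_j(g)\,x^{d-1-j}.$$
Multiplying by $\theta$ gives $\theta x^d=0$. Multiplying by $x^{n-d}$ then gives
$$0=x^n=\theta\sum_{j=n-d}^{d-1}\beta_j(g)\,x^{n-1-j}.$$
The powers of $x$ in this sum are distinct basis elements, so each $\beta_j(g)$ in it vanishes. ∎

### A.3 The Obstruction

**Lemma 4.** *Consider the model of Section 3.1 with non-singular frozen weights, and with adapters and biases continuous in $y\in Y$. Let $T:Y\to GL_d(\mathbb R)$ be continuous and let $b\in\mathbb R^d$. Suppose that*
$$\|f_y(v)-T(y)v-b\|<\sigma_d(T(y))\quad\text{for all }y\in Y,\ v\in S^{d-1}.$$
*Then $\beta_j(T)=0$ for $R+D-d\le j\le d-1$.*

*Proof.* Call $\frac12(z(v)-z(-v))$ the *odd part* of a function $z$. The odd part of $f_y$ is at distance less than $\|T(y)v\|$ from $T(y)v$. In particular, $f_y(v)\neq f_y(-v)$.

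Split layer $l$ into the following steps:

1. multiply the state $z_{l-1}$ by $W_l$;
2. add $A_lB_l^\top z_{l-1}+\widehat b_l$;
3. apply $\phi_l$ to one coordinate at a time, in $D$ steps.

For fixed $y$, every intermediate state determines the output. Each state therefore differs at $v$ and $-v$, so its odd part is a signal.

Lemma 2 applies to the odd parts of consecutive states. Step 1 is its first case. Step 2 is its second case, with $c$ the odd part of $B_l^\top z_{l-1}$. Each step of type 3 changes one coordinate, so it is the second case with $A=(e_i,0,\dots,0)$.

Hence $Jv\sim_{D+R}p_L$, where $p_L$ is the odd part of $z_L$. Along the segment from $p_L$ to $JT(y)v$, the first $d$ coordinates stay at distance less than $\|T(y)v\|$ from $T(y)v$. This segment avoids zero, so $v\sim_{D+R}T(y)v$. Lemma 3(3) finishes the proof. ∎

## B Proofs for Linear Models

Put $P_l=W_L\cdots W_{l+1}$, so that $P_0=P$ and $P_L=I$. Given matrices $G_l=I+\widetilde A_l\widetilde B_l^\top$, set $A_l=P_l^{-1}\widetilde A_l$ and $B_l^\top=\widetilde B_l^\top P_{l-1}$. Then $\widehat W_l=P_l^{-1}G_lP_{l-1}$, and so
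$$\prod_{l=1}^L\widehat W_l=G_L\cdots G_1P. \tag{1}$$

### B.1 Proof of Lemma 1

We show by induction on $s$ that a matrix $N$ with $\operatorname{rank}(N-I)\le s$ is a product of $s$ matrices of the form $I+(\text{rank}\le1)$. The lemma follows by taking $N=\overline WP^{-1}$, grouping the factors $R$ at a time, and using (1). Let $N\ne I$ and $F=\ker(N-I)$.

If $N$ is singular, choose $0\ne x\in\ker N$ and $\psi\perp F$ with $\psi^\top x=1$. Then $N=(N+x\psi^\top)(I-x\psi^\top)$, and the first factor fixes both $F$ and $x$.

If $N$ is non-singular, choose $x\notin F$. Then $Nx\notin F$, so some $\psi\perp F$ has $\psi^\top x=1$ and $\psi^\top Nx\neq0$. The matrix $G=I+(Nx-x)\psi^\top$ has determinant $\psi^\top Nx\ne0$, and $G^{-1}N$ fixes both $F$ and $x$.

In both cases the induction hypothesis applies to the remaining factor. ∎

### B.2 Proof of Theorem 3

If $R\ge D$, use (1) with $G_L=\overline WP^{-1}$ and the other $G_l=I$. If $RL<D$, zero adapters give error at most $\rho$. Moreover, $\prod_l\widehat W_l-P$ has rank at most $RL$ and so has a kernel. The target $P+\rho I$ therefore forces error at least $\rho$.

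Now let $D/L\le R<D$. Let $P=U\Sigma V^\top$ be a singular value decomposition and put $\sigma=\sigma_{D-R}(P)$.

**Upper Bound.** Suppose that $E=\overline W-P$ has $\|E\|<\sigma$, and put
$$N=U^\top\overline WP^{-1}U=(\Sigma+U^\top EV)\Sigma^{-1}.$$
Every leading principal block of $N$ of size at most $D-R$ is non-singular, because the corresponding block of $\Sigma$ has least singular value at least $\sigma$.

Choose $0=j_0\le\dots\le j_{L-1}=D-R$ and $j_L=D$, with increments at most $R$. Let $N_l$ have the first $j_l$ rows of $N$ and the remaining rows of $I$. For $l<L$ it is block triangular and non-singular. Put
$$G_l=UN_lN_{l-1}^{-1}U^\top=I+U(N_l-N_{l-1})N_{l-1}^{-1}U^\top .$$
The matrix $N_l-N_{l-1}$ is supported on a fixed set of at most $R$ rows. So $G_l-I$ has rank-$R$ factors that are continuous in $E$. Also $G_L\cdots G_1P=\overline W$.

By (1), this rule is exact for $\|E\|<\sigma$. If $\rho\ge\sigma$, apply it to $(\rho'/\rho)E$ with $0<\rho'<\sigma$. The error is at most $\rho-\rho'$, and we let $\rho'\uparrow\sigma$.

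**Lower Bound.** Let $\rho>\sigma$. For unit vectors $u$ supported on the last $R+1$ coordinates, put
$$S_s(u)=s\Sigma+\rho\operatorname{Ref}(u),\qquad 0\le s\le1.$$
The quadratic form of this symmetric matrix is at least $\rho$ on unit vectors in $u^\perp$, and at most $\sigma-\rho$ at $u$. By the Courant–Fischer theorem, $D-1$ eigenvalues are at least $\rho$ and one is at most $\sigma-\rho$. Thus $\sigma_D(S_s(u))\ge\rho-\sigma$.

The targets $T(u)=US_1(u)V^\top$, for $u\in\mathbb{RP}^R$, lie at distance $\rho$ from $P$. This family is homotopic to $\rho\,U\operatorname{Ref}(u)V^\top$, so Lemma 3 gives $\beta_R(T)=a^R\neq0$. Apply Lemma 4 with $d=D$, identity activations and zero biases. Some $u$ has error at least $\sigma_D(T(u))\ge\rho-\sigma$. ∎

## C Proofs for FNNs

### C.1 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Put $r=R+D-d$, so that $r\ge1$ and $r+k-1\le d-1$. On $Y=(\mathbb{RP}^{d-1})^k$, define
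$$T(u_1,\dots,u_k)=\operatorname{Ref}(u_1)\cdots\operatorname{Ref}(u_k).$$
Let $U_i\subseteq Y$ be the open set on which rule $i$ has error below $1$. Suppose that these sets cover $Y$.

We may assume that the frozen weights are non-singular. Indeed, if we perturb them slightly and keep the rules, the new sets $U_i$ still cover the compact space $Y$.

By Lemma 4, $\beta_{r+i-1}(T)$ vanishes on $U_i$. The covering principle and Lemma 3 give
$$0=\prod_{i=1}^k\beta_{r+i-1}(T)=\prod_{i=1}^k\big(a_1^{r+i-1}+\dots+a_k^{r+i-1}\big)$$
in $\mathrm H^*(Y)=\mathbb F_2[a_1,\dots,a_k]/(a_1^d,\dots,a_k^d)$.

Consider the nonzero monomial $a_1^ra_2^{r+1}\cdots a_k^{r+k-1}$. To produce it, the $k$ factors must contribute different variables, and the exponents then determine the choice. Its coefficient is $1$, a contradiction. ∎

*Proof of Corollary 5.* The function $e(T)=\|f_T-\bar f_T\|_\infty$ is $(\Lambda+1)$-Lipschitz. Fix a great sphere $S^r\subseteq S^{d-1}$. For each $T$, the family $T\operatorname{Ref}(u)$ on $\mathbb{RP}^r$ has $\beta_r=a^r\ne0$. By Lemma 4 and the same perturbation, some $u\in S^r$ has $e(T\operatorname{Ref}(u))\ge1$.

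Let $\varepsilon=1/(4\Lambda+4)$, and let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $S^r$. Comparing volumes in a spherical shell gives
$$|\mathcal N|\le\frac{(1+\varepsilon/2)^{r+1}-(1-\varepsilon/2)^{r+1}}{(\varepsilon/2)^{r+1}}\le2(r+1)(8\Lambda+9)^r.$$
Since $\|\operatorname{Ref}(u)-\operatorname{Ref}(u')\|\le2\|u-u'\|$, every $T$ has some $u'\in\mathcal N$ with $e(T\operatorname{Ref}(u'))\ge1/2$. For fixed $u'$, the matrix $T\operatorname{Ref}(u')$ is Haar distributed. A union bound gives $1\le|\mathcal N|\cdot\mathbb P(e(T)\ge1/2)$. ∎

### C.2 Proof of Theorem 6

Consider one group, with its layers renumbered $1,\dots,m$ and frozen product $P$. Let $(\overline W,\bar b)$ be the corresponding target layer. We make the group map $Jz$ to $J\,\mathrm{ReLU}(\overline Wz+\bar b)$.

**Weights.** Let $\widetilde J^\top$ extract the last $d$ coordinates of $\mathbb R^D$. By Assumption 1, $S=\widetilde J^\top PJ$ is non-singular.

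Partition $\{1,\dots,d\}$ into possibly empty sets $I_1,\dots,I_m$ of size at most $R$, with $I_m$ containing the last $\min(R,d)$ indices. This is possible because $mR\ge d$. Since $R\ge2d-D$, the sets $I_1,\dots,I_{m-1}$ lie in $\{1,\dots,D-d\}$. Let $\Pi_l$ be the coordinate projection of $\mathbb R^D$ onto $I_l$, and put
$$G_l=I+\Pi_l\big(J\overline WS^{-1}\widetilde J^\top-I\big).$$
Then $G_l-I$ has rank-$R$ factors, one constant and one affine in $\overline W$.

Apply $G_1,\dots,G_m$ in turn to $PJz$. Until the last step, the last $d$ coordinates remain equal to $Sz$. So $G_l$ overwrites the coordinates in $I_l$ with those of $\overline Wz$. By (1), $J^\top\big(\prod_l\widehat W_l\big)J=\overline W$.

**Biases.** The input of each target layer satisfies $\|z\|\le\rho$ for a bound $\rho$ that is continuous in the target. To see this, start from $\rho=1$ and replace $\rho$ by $\|\overline W\|\rho+\|\bar b\|$ after each layer. Let $N_l=\widehat W_l\cdots\widehat W_1J$, and set
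$$c_0=0,\qquad c_l=\rho\|N_l\|\mathbf 1\quad(0<l<m),\qquad c_m=\big(\bar b,\,-\rho\|N_m\|\mathbf 1_{D-d}\big).$$
With $\widehat b_l=c_l-\widehat W_lc_{l-1}$, the pre-activation of layer $l$ is $N_lz+c_l$. It is non-negative for $l<m$. For $l=m$, its ReLU is $J\,\mathrm{ReLU}(\overline Wz+\bar b)$. Composing the groups proves sufficiency.

**Necessity.** Appending identity layers to $\bar f_T$ does not change it. Theorem 4 with $k=1$ therefore gives $R\ge2d-D$ for every $\bar L$.

It remains to show that $RL\ge d$ when $\bar L=1$. On some open set of inputs, the Jacobian of $f$ is $J^\top\big(\prod_l\Omega_l\widehat W_l\big)J$, with diagonal $0/1$ matrices $\Omega_l$. It differs by rank at most $RL$ from one of the finitely many matrices $J^\top\big(\prod_l\Omega_lW_l\big)J$. Choose $\tau>0$ that is an eigenvalue of none of these. Representing the target $\mathrm{ReLU}(\tau x+\tau\mathbf 1)$ forces $RL\ge d$. ∎

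### C.3 Proof of Theorem 7

Let $n=\lfloor(D-1)/2\rfloor$, $m=2n+1$ and $\mathcal G=\mathrm{Spin}(m)$. Let $V$ be the complexified vector representation and $S$ the spin representation.

A continuous map $g:\mathcal G\to GL_N(\mathbb C)$ defines a class $[g]\in K^{-1}(\mathcal G)$. This class is homotopy invariant and additive under pointwise products. The Chern character $\mathrm{ch}:K^*(\mathcal G)\to\mathrm H^*(\mathcal G;\mathbb Q)$ is a ring homomorphism, and $\mathrm{ch}[g]$ is the pullback by $g$ of a sum of odd-degree classes. A class is *decomposable* if it is a sum of products of at least two positive-degree classes. We use three published facts.

- **(F1)** (Borel, 1953.) The ring $\mathrm H^*(B\mathcal G;\mathbb Q)$ is polynomial on $c_1,\dots,c_n$, where $c_j$ is the degree-$4j$ part of $\mathrm{ch}\,V$. The ring $\mathrm H^*(\mathcal G;\mathbb Q)$ is exterior on their cohomology suspensions $\eta_1,\dots,\eta_n$, with $\deg\eta_j=4j-1$.
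- **(F2)** (Hodgkin, 1967.) The ring $K^*(\mathcal G)$ is exterior over $\mathbb Z$ on the classes of the fundamental representations $\bigwedge^1V,\dots,\bigwedge^{n-1}V,S$.
- **(F3)** (See Adams, 1966.) The $J$-homomorphism $\pi_3(SO)\cong\mathbb Z\to\pi_3^s\cong\mathbb Z/24$ is onto. It sends $g:S^3\to SO(D)$ to the stable class of the Hopf construction on $(y,v)\mapsto g(y)v$.

The cohomology suspension kills constants and decomposable classes. With a fixed sign convention, it sends the Chern character $\sum_we^w$ of a representation $\varrho$, summed over its weights, to $\mathrm{ch}[\varrho]$.

Let $\mathrm{ch}_j(g)$ be the part of $\mathrm{ch}[g]$ in degree $4j-1$. Define the *degrees* $\delta_j(g)\in\mathbb Q$ by
$$\mathrm{ch}_j(g)\equiv\delta_j(g)\,\eta_j\quad\text{modulo decomposables},\qquad 1\le j\le n.$$

**Lemma 5.** *For every $g$, the degrees lie in $\mathbb Z[1/2]$ and satisfy $\delta_j(g)\equiv\delta_1(g)\pmod 3$.*

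*Proof.* By (F2) and the multiplicativity of $\mathrm{ch}$, it suffices to treat the fundamental representations. Let $w$ range over the weights of $V$, so that $\sum_we^{qw}=m+\sum_{j\ge1}q^{2j}c_j$. Modulo decomposables, as power series in $s$,
$$\sum_is^i\,\mathrm{ch}\textstyle\bigwedge^iV\displaystyle=\prod_w(1+se^w)=\exp\Big(\sum_{q\ge1}\frac{(-1)^{q-1}s^q}{q}\sum_we^{qw}\Big)\equiv(1+s)^m\Big(1+\sum_{j\ge1}c_j\sum_{q\ge1}(-1)^{q-1}q^{2j-1}s^q\Big).$$
Therefore
$$\delta_j\big(\textstyle\bigwedge^iV\big)\displaystyle=\sum_{q=1}^i(-1)^{q-1}\binom m{i-q}q^{2j-1}.$$
The claim for $\bigwedge^iV$ follows from $q^{2j-1}\equiv q\pmod3$.

Finally, $S\otimes S\cong\bigoplus_{i=0}^n\bigwedge^iV$ and $\dim S=2^n$. Hence $2^{n+1}\delta_j(S)=\sum_{i=1}^n\delta_j(\bigwedge^iV)$, which proves the claim for $S$. ∎

For $n=1$, the last identity says that $[V]=4[S]$ in $K^{-1}(S^3)=\mathbb Z\cdot[S]$.

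**Lemma 6.** *Let $g:\mathcal G\to GL_D(\mathbb R)$ be continuous, with $\operatorname{rank}(g(y)-I)<2n$ for all $y$. Then $\delta_1(g)\equiv0\pmod3$.*

*Proof.* Each $g(y)$ has at most $2n-1$ eigenvalues different from $1$. Since it is real, at most $n-1$ of them lie in the open upper half-plane.

Fix distinct unit complex numbers $\zeta_1,\dots,\zeta_n$ in that half-plane. Let $U_j$ be the open set of $y$ for which $g(y)$ has no eigenvalue on the ray $\zeta_j[0,\infty)$. These sets cover $\mathcal G$. On $U_j$, the matrices $(1-s)g-s\zeta_jI$ deform $g$ to a constant within $GL_D(\mathbb C)$. So $\mathrm{ch}_j(g)$ vanishes on $U_j$, and the covering principle gives
$$0=\prod_{j=1}^n\mathrm{ch}_j(g)=\Big(\prod_{j=1}^n\delta_j(g)\Big)\eta_1\cdots\eta_n .$$
The second equality holds because products of more than $n$ generators vanish. Thus some $\delta_j(g)$ is zero, and Lemma 5 applies. ∎

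*Proof of Theorem 7.* Let $T:\mathcal G\to SO(m)\subseteq SO(D)$ be the standard map. Suppose that the error is below $1$ for every $T(y)$. As in Section C.1, we may assume that the $W_l$ are non-singular.

**Removing the Activations.** Let $p_l$ be the odd part of $z_l$. The odd part of the pre-activation of layer $l$ is $\widehat W_lp_{l-1}$. As in Lemma 4, both are signals.

Each $\widehat W_l(y)$ is non-singular. Otherwise $\widehat W_lp_{l-1}$ would map $S^{D-1}$ oddly and without zeros into a proper subspace of $\mathbb R^D$, contradicting the Borsuk–Ulam theorem.

Since $\phi_l$ is non-decreasing, $\langle p_l,\widehat W_lp_{l-1}\rangle\ge0$. The segment between these two signals therefore avoids zero. Multiplication by $\widehat W_l(y)$ preserves homotopies of signals, so induction gives $p_L\sim_D\widehat P(y)v$, where $\widehat P=\prod_l\widehat W_l$. The error bound gives $p_L\sim_DT(y)v$. Hence
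$$\widehat P(y)v\sim_DT(y)v. \tag{2}$$

**Comparing Degrees.** By (2), $\det\widehat P>0$, so Gram–Schmidt deforms $\widehat P$ into $SO(D)$. Restrict to $S^3=\mathrm{Spin}(3)\subseteq\mathcal G$. By (2), the two Hopf constructions are homotopic. By (F3), the classes of $\widehat P$ and $T$ differ by a multiple of $24$ in $\pi_3(SO)$, and hence in $K^{-1}(S^3)$.

In $K^{-1}(S^3)$, the class of $T$ is $4$ times a generator, and that of $\widehat P$ is $4\delta_1(\widehat P)$ times the same generator. It follows that $\delta_1(\widehat P)\equiv1\pmod 3$.

On the other hand, constant matrices have degree zero, so
$$\delta_1(\widehat P)=\sum_{l=1}^L\delta_1\big(I+W_l^{-1}\Delta W_l\big).$$
Since $R<2n$, Lemma 6 shows that every term is $0$ modulo $3$. This is a contradiction. ∎

## D Proof for Transformer Networks

We prove Theorem 8. Put $d=D-H+1$ and suppose that $R\le d-1$. Then $d\ge2$ and $H<D$. Identify each $\mathbb R^i$ with the polynomials in $t$ of degree less than $i$, constant coefficient first. Let $S_h:\mathbb R^d\to\mathbb R^D$ be multiplication by $t^{h-1}$, for $1\le h\le H$.

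**The Targets.** For each reflection $T$ of $\mathbb R^D$, define a target with zero biases and
$$\overline W_{K1}^h=TS_hJ^\top,\qquad\overline W_{Kl}^h=e_he_1^\top\ \ (l\ge2),\qquad\overline W_{Vl}^h=e_he_1^\top\ \ (l\ge1).$$
All its other weights equal $I$. The parameter space is $Y=\mathbb{RP}^{D-1}$. Each of these targets can be reached separately with rank $\lceil D/2\rceil$, by the construction of Zeng and Lee with our Lemma 1 in place of theirs.

**A Probe Token.** Let $u\in\mathbb R^d$ and $x\in\mathbb R^D$. Feed a TFN $\nu$ copies of $0$, $\nu$ copies of $Ju$, and one copy of $x$. Equal tokens keep equal states. Each block thus acts on three states, with relative multiplicities $1,1,1/\nu$ in the softmax.

This action is continuous in the states and in $1/\nu$, including at $1/\nu=0$. So the output at the last token has a limit $F(u,x)$ as $\nu\to\infty$. In the limit, every token attends only to the two context states, which do not depend on $x$.

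For the adapted model, put $C_h=(\widehat W_{Q1}^h)^\top\widehat W_{K1}^hJ$. In the first block, head $h$ at the probe gives weight $\operatorname{sig}\langle C_hu,x\rangle$ to $Ju$, where $\operatorname{sig}$ is the logistic function. There are no skip connections, so $F(u,x)$ depends on $x$ only through the numbers $\langle C_hu,x\rangle$.

For the target, take $u$ with $u_1>0$ and $\langle TJu,Ju\rangle\ne0$. Such $u$ form a nonempty open set, because the fixed hyperplane of $T$ meets $J\mathbb R^d$ nontrivially. After the first block, a token with input $x$ has state
$$\sum_{h=1}^Hu_1\operatorname{sig}\langle TS_hu,x\rangle\,e_h .$$
In particular, the two context states have distinct positive first coordinates $\alpha,\alpha'$. The next block applies the map
$$z\mapsto\alpha+(\alpha'-\alpha)\operatorname{sig}\big((\alpha'-\alpha)z\big)$$
to each of the first $H$ coordinates of each state, and leaves the other coordinates zero. This map is positive and strictly increasing, so the same description holds in every later block.

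The final softmax is injective on vectors whose last coordinate is zero. Hence the target's limit $\overline F(u,x)$ is an *injective* function of the numbers $\langle TS_hu,x\rangle$.

**Identifying One Head.** Exactness gives $F=\overline F$. If $x$ is orthogonal to every $C_hu$, then $\overline F(u,x)=\overline F(u,0)$, so $x$ is orthogonal to every $TS_hu$. The $H$ vectors $TS_hu$ are linearly independent. The $H$ vectors $C_hu$ therefore form a basis of the same span.

It follows that $\Gamma=T^{-1}C_1$ is nonzero, and that $\operatorname{rank}[S_1u,\dots,S_Hu,\Gamma u]\le H$ on an open set of $u$. This condition is polynomial, so it holds for all $u$. Thus $\Gamma u$ is always $u$ times a polynomial of degree less than $H$.

Let $c_T=\Gamma1$, the image of the constant polynomial. For real $\tau$, the polynomial $u-u(\tau)$ vanishes at $\tau$, and hence so does its image under $\Gamma$. This gives $(\Gamma u)(\tau)=c_T(\tau)u(\tau)$. Therefore
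$$C_1u=T(c_Tu),$$
where $c_T$ is a nonzero polynomial of degree less than $H$ that depends continuously on $T$.

**The Obstruction.** The map $(T,u)\mapsto C_1u$ is a signal on $Y\times S^{d-1}$. It is obtained from $Ju$ by applying two adapted matrices, and the intermediate vectors are nonzero. By Lemma 2, $Ju\sim_{D+R}T(c_Tu)$.

Next, move $c_T$ along a segment to $t^H$, and then along a segment to $1$. The polynomial never becomes zero, and its product with $u$ lies in $\mathbb R^{D+1}$. Applying $T\oplus1$ gives $T(c_Tu)\sim_{D+1}TJu$. Hence there is a homotopy of signals $\Phi_s$ from $Ju$ to $TJu$ in $\mathbb R^{D+R}$.

Extend $\Phi_s$ to all $u\in\mathbb R^d$ by positive homogeneity. For $v=(u,w)\in S^{D-1}$ with $w\in\mathbb R^{H-1}$, consider
$$\big(\Phi_s(T,u),\,w\big)\in\mathbb R^{D+R+H-1}.$$
This is a homotopy of signals on $Y\times S^{D-1}$, from $(Ju,0,w)$ to $(TJu,0,w)$. For $G\in\{I,T\}$, the path $\big(G(u,sw),\,0,\,(1-s)w\big)$ joins $(GJu,0,w)$ to $(Gv,0,0)$ and avoids zero. We conclude that
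$$v\sim_{D+R+H-1}Tv .$$
Since $R+H-1\le D-1$, Lemma 3(3) in dimension $D$ gives $\beta_{D-1}(\operatorname{Ref})=0$ on $\mathbb{RP}^{D-1}$. By Lemma 3(2), this class equals $a^{D-1}\neq0$. This contradiction proves that $R\ge D-H+1$. ∎
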